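\documentclass[twoside,reqno]{amsart}
\usepackage{amsfonts,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title[Minimal displacement of nearly nonexpansive mappings]{A sharp minimal displacement inequality and a fractional iterative method for nearly nonexpansive mappings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $T$ be an arbitrary self-mapping of a bounded convex subset of a Hilbert space. We prove that
\[
\inf_x\|x-Tx\|^2\le \frac12\int_1^\infty \sup_{x,y}\bigl(\|Tx-Ty\|^2-k^2\|x-y\|^2\bigr)\frac{dk}{k^2}.
\]
In infinite dimension this gives the exact worst case for every class $\|Tx-Ty\|^2\le h(\|x-y\|^2)$ with $h$ a Bernstein function, including all affine and H\"older moduli. An explicit iteration with fractional weights comes arbitrarily close to the bound, without knowledge of $h$. We then show how the geometry of a Banach space governs the nearly nonexpansive mappings, $\|Tx-Ty\|\le\|x-y\|+a$, on sets of diameter $D$. For $1<p<\infty$, their worst minimal displacement has order $a(1+\ln (D/a))^{\theta}$, with $\theta=1/p$ in $\ell_p$, $\theta=1/\min\{p,2\}$ in $L_p$, and $\theta=0$ in $c_0$. The same iteration attains the optimal order in $L_p$, and some exponent $\theta<1$ in every superreflexive space.
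\end{abstract}

\maketitle

\section{Introduction}

In what follows, $H$ is a real Hilbert space, $X$ is a real Banach space, and $C$ is a nonempty convex subset of one of them, with diameter at most $D<\infty$. We call $T:C\to C$ \emph{$a$-nearly nonexpansive} if
\begin{equation}\label{near}
\|Tx-Ty\|\le\|x-y\|+a,\qquad \forall x,y\in C.
\end{equation}
Such a mapping need not be continuous or have a fixed point. Its \emph{minimal displacement} is
\[
d(T)=\inf\{\|x-Tx\|:x\in C\}.
\]
For $0<a\le D$, let $\delta_X(a,D)$ be the supremum of $d(T)$ over all such $C\subset X$ and all $T$ satisfying \eqref{near}.

Sequences $\{T_n\}$ satisfying \eqref{near} with defects $a_n\to0$ were studied by Wong, Sahu and Yao \cite{WSY} and by Sahu, Kang and Sagar \cite{SKS}. In 2014, Karahan and \"Ozdemir \cite{KO} considered, in connection with hierarchical fixed point problems, the scheme
\begin{equation}\label{KO}
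\begin{cases}
y_n=P_C[\beta_nSx_n+(1-\beta_n)x_n],\\
x_{n+1}=P_C[\alpha_n\rho Vx_n+(I-\alpha_n\mu F)T_ny_n],
\end{cases}
\end{equation}
where $P_C$ is the metric projection, $S$ is nonexpansive, $V$ and $F$ are Lipschitzian, and $F$ is strongly monotone. They proved strong convergence to the solution of a variational inequality. Among their hypotheses are the existence of a common fixed point and the condition $a_n/\alpha_n\to0$, which makes the defect negligible. The basic question about the class \eqref{near} is thereby set aside: how accurately can $x=Tx$ be solved when the defect is present, and by which iteration?

The classical answer comes from Halpern's iteration \cite{Hal}
\begin{equation}\label{Hal}
x_{n+1}=\lambda_nx_0+(1-\lambda_n)Tx_n,
\end{equation}
which is a special case of \eqref{KO}. A constant parameter $\lambda$ gives $d(T)\le\lambda D+a/\lambda$, and so $d(T)\le2\sqrt{aD}$.

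Minimal displacement was introduced by Goebel \cite{Goe} in 1973 for Lipschitzian mappings. In 1985, Lin and Sternfeld \cite{LS} proved that it can be positive on every noncompact closed convex set, and Bolibok \cite{Bol} later gave explicit examples in Hilbert space. In 1998, Kirk \cite{Kirk} obtained upper bounds for H\"older mappings and for mappings with $\|Tx-Ty\|\le\max\{\|x-y\|,a\}$; Barroso \cite{Bar} continued this study. Recently, Diakonikolas \cite{Dia} and Bravo, Cominetti and Lee \cite{BCL} analyzed \eqref{Hal} for mappings with Lipschitz constant greater than one.

Here we use a method with long memory. Fix $\alpha\in(0,1)$ and put
\[
b_0=1,\qquad b_n=\prod_{l=1}^n\Bigl(1-\frac\alpha l\Bigr),\qquad g_n=b_{n-1}-b_n\quad(n\ge1).
\]
Starting from any $x_0\in C$, define
\begin{equation}\label{it}
x_n=b_nx_0+\sum_{l=1}^n g_l\,Tx_{n-l},\qquad n\ge1.
\end{equation}
This is a mean value process in the sense of Mann \cite{Mann}, with the Gr\"unwald--Letnikov weights of a fractional derivative \cite{Lub}. It stays in $C$, evaluates $T$ once per step, and involves neither $a$ nor $D$.

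With this method we prove the inequality of the abstract (Theorem \ref{upper}), and we show that it is exact for every Bernstein modulus (Theorem \ref{exact}). In particular, if $H$ is infinite dimensional, then
\[
\delta_H(a,D)^2=\frac{a^2}4\Bigl(\ln\frac Da+O(1)\Bigr).
\]
In a Banach space, the residuals of \eqref{it} form a martingale with logarithmically many increments of size $O(a)$. Consequently the minimal displacement is controlled by martingale type, an isomorphic invariant, although \eqref{near} depends on the particular norm (Theorem \ref{banach}). Finally, we determine the order of $\delta_X$ for $\ell_p$, $L_p$ and $c_0$ (Theorem \ref{classical}).

Several devices are adapted from other settings. Averaging over time shifts, in Theorem \ref{upper}, follows the multiplier method of Zames and Falb \cite{ZF}. The extremal mappings combine Schoenberg's embedding \cite{Sch} with a shift in the spirit of Kakutani \cite{Kak}. Theorem \ref{banach} uses a transport recursion as in Bravo and Cominetti \cite{BC}, and the passage from Bloch functions to martingales found in Makarov \cite{Mak}. The successive anchors in Theorem \ref{classical} resemble the recursive regularization of Allen-Zhu \cite{AZ}.

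\section{Preliminaries}

We write $t_+=\max\{t,0\}$ and set $\sgn 0=1$. For $C\subset H$, a mapping $T:C\to C$ and $k\ge1$, let
\[
\Delta_T(k)=\sup_{x,y\in C}\bigl(\|Tx-Ty\|^2-k^2\|x-y\|^2\bigr),\qquad
J(T)=\Bigl(\frac12\int_1^\infty\Delta_T(k)\frac{dk}{k^2}\Bigr)^{1/2}.
\]
The function $\Delta_T$ is nonincreasing, with values in $[0,D^2]$. Direct integration gives
\begin{equation}\label{id}
\int_1^\infty(A^2-k^2B^2)_+\frac{dk}{k^2}=(A-B)_+^2,\qquad A,B\ge0.
\end{equation}

A \emph{Bernstein function} is a function
\begin{equation}\label{bern}
h(u)=h_0+h_1u+\int_{(0,\infty)}(1-e^{-tu})\,d\nu(t),\qquad u\ge0,
\end{equation}
where $h_0,h_1\ge0$ and $\nu$ is a positive measure with $\int\min\{1,t\}\,d\nu<\infty$. It is continuous, concave and nondecreasing, and $h(u)/u\to h_1$ as $u\to\infty$. Nonnegative combinations of the powers $u^\theta$, $0\le\theta\le1$, are examples. We put
\begin{equation}\label{star}
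h^*(k)=\sup_{u>0}\bigl(h(u)-k^2u\bigr)=h(0)+\int_0^\infty(h'(u)-k^2)_+\,du.
\end{equation}

The space $X$ has \emph{martingale type} $p\in[1,2]$ with constant $M$ if every finite $X$-valued martingale satisfies
\[
\mathbb E\|f_N\|^p\le M^p\Bigl(\mathbb E\|f_0\|^p+\sum_{j=1}^N\mathbb E\|f_j-f_{j-1}\|^p\Bigr).
\]

We need three known results and some properties of the weights.

\begin{lemma}[\cite{Sch}]\label{sch}
If $h$ is a Bernstein function with $h(0)=0$, there is a mapping $\phi_0$ of $H$ into a Hilbert space such that $\phi_0(0)=0$ and $\|\phi_0(x)-\phi_0(y)\|^2=h(\|x-y\|^2)$ for all $x,y\in H$.
\end{lemma}

\begin{lemma}[\cite{Pis}]\label{pis}
Every superreflexive space, in particular every uniformly convex space, has martingale type $p$ for some $p>1$. For $1<p<\infty$, the space $L_p=L_p[0,1]$ has martingale type $\min\{p,2\}$.
\end{lemma}

\begin{lemma}[\cite{LS}]\label{ls}
The closed unit ball of an infinite dimensional Banach space has a Lipschitzian self-mapping $V$ with $d(V)>0$.
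\end{lemma}

\begin{lemma}\label{wt}
For $n\ge1$ the following hold.
\begin{enumerate}
\item[(i)] $(1-\alpha)n^{-\alpha}\le b_n\le n^{-\alpha}$.
\item[(ii)] $\{g_l\}$ is positive and decreasing, $\sum_{l>n}g_l=b_n$, and $\sum_{l\ge1}g_lz^l=1-(1-z)^\alpha$ for $|z|\le1$.
\item[(iii)] $\sum_{l=0}^{n-1}b_l=nb_n/(1-\alpha)$ and $\sum_{l=1}^nlg_l=\alpha nb_n/(1-\alpha)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), use $(1-1/l)^\alpha\le1-\alpha/l\le(1+1/l)^{-\alpha}$, the left inequality for $l\ge2$ only. Part (ii) follows from $g_{l+1}/g_l=(l-\alpha)/(l+1)$ and the binomial series. For (iii), sum the identities $lb_l-(l-1)b_{l-1}=(1-\alpha)b_{l-1}$ and $lg_l=\alpha b_{l-1}$.
\end{proof}

\section{Main Results}

We begin in Hilbert space. The first theorem places no condition on the mapping.

\begin{theorem}\label{upper}
Let $C\subset H$, let $T:C\to C$ be any mapping, and let $\{x_n\}$ be generated by \eqref{it} with $0<\alpha<1/25$. Then, for all $n\ge1$,
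\begin{equation}\label{rate}
(1-5\sqrt\alpha)\Bigl(\frac1n\sum_{j=0}^{n-1}\|x_j-Tx_j\|^2\Bigr)^{1/2}\le J(T)+3Dn^{-\alpha/(1+\alpha)}.
\end{equation}
In particular, $d(T)\le J(T)$.
\end{theorem}

\begin{proof}
After a translation, $x_0=0$. The argument has three steps.

\textbf{Step 1.} We compare the orbit with its time shifts. Fix $n$. Put $y_j=Tx_j$ for $0\le j<n$ and $y_j=0$ for all other $j\in\mathbb Z$. Let $z_j=\sum_{l\ge1}g_ly_{j-l}$. The sequence $\{z_j\}$ is absolutely summable, and $z_j=x_j$ for $0\le j<n$. For $\tau\in\mathbb Z$ and $k\ge1$,
\begin{equation}\label{lag}
\sum_{j\in\mathbb Z}\bigl(\|y_{j+\tau}-y_j\|^2-k^2\|z_{j+\tau}-z_j\|^2\bigr)\le n\Delta_T(k)+2|\tau|D^2.
\end{equation}
Indeed, at most $n$ terms have both indices in $[0,n)$, and each is at most $\Delta_T(k)$. At most $2|\tau|$ terms have exactly one index there, and each is at most $D^2$. All other terms are nonpositive.

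Work in the complexification of $H$ and define, for $\omega\in[-\pi,\pi]$,
\[
d\mu=\frac1{2\pi n}\Bigl\|\sum_jy_je^{\mathrm ij\omega}\Bigr\|^2d\omega,\qquad
w=(1-e^{\mathrm i\omega})^\alpha,\qquad r=|w|,\qquad G=1-w.
\]
By Lemma \ref{wt}(ii), the Fourier transform of $\{z_j\}$ is $G$ times that of $\{y_j\}$. Parseval's identity shows that $\mu$ has mass at most $D^2$, that
\begin{equation}\label{rho}
\varrho^2:=\int r^2\,d\mu=\frac1n\sum_{j\in\mathbb Z}\|y_j-z_j\|^2\ge\frac1n\sum_{j=0}^{n-1}\|x_j-Tx_j\|^2,
\end{equation}
and that \eqref{lag} is equivalent to
\[
\int(1-\cos\tau\omega)(1-k^2|G|^2)\,d\mu\le\frac12\Delta_T(k)+\frac{|\tau|D^2}n.
\]
Given $s\in(0,1)$, choose $q\in(0,1)$ with $(1-q)/\sqrt q=s^{1/\alpha}$. Average over $\tau$ with the probabilities $\frac{1-q}{1+q}q^{|\tau|}$. The mean of $|\tau|$ is $2q/(1-q^2)\le s^{-1/\alpha}$, and the mean of $1-\cos\tau\omega$ is
\[
\chi(s)=\frac{r^\gamma}{r^\gamma+s^\gamma},\qquad\gamma=\frac2\alpha.
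\]
Taking $k=1/(1-s)$, we obtain
\begin{equation}\label{spec}
\int\chi(s)\Bigl(1-\frac{|G|^2}{(1-s)^2}\Bigr)d\mu\le\frac12\Delta_T\Bigl(\frac1{1-s}\Bigr)+\frac{D^2}{n}s^{-1/\alpha}.
\end{equation}

\textbf{Step 2.} Let $\beta=\sqrt\alpha$ and $\kappa=1-5\beta$. We claim that, for every $\omega$,
\begin{equation}\label{mult}
\int_0^{1-\beta}\chi(s)\Bigl(1-\frac{|G|^2}{(1-s)^2}\Bigr)ds\ge\kappa r^2.
\end{equation}
We may assume $r>0$. We have $r\le2^\alpha\le1+\beta$ and $|\arg w|\le\alpha\pi/2$. Hence
\begin{equation}\label{G}
|G|^2=1-2\operatorname{Re}w+r^2\le(1-r)^2+\tfrac52\alpha^2r.
\end{equation}
Put $f(s)=1-(1-r)^2/(1-s)^2$ and $u=\min\{r,1-\beta\}$. Since $|1-r|\le1-u$ and $u\ge(1-2\beta)r$,
\[
\int_0^uf(s)\,ds\ge\int_0^u\Bigl(1-\frac{(1-u)^2}{(1-s)^2}\Bigr)ds=u^2\ge(1-4\beta)r^2.
\]
On $[0,1-\beta]$ we have $|f(s)|\le2|r-s|/\alpha$. Moreover, $1-\chi(s)\le(s/r)^\gamma$, $\chi(s)\le(r/s)^\gamma$ and $\gamma>50$. It follows that $\int_0^\infty\chi(s)\,ds\le\frac65r$ and
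\[
\int_0^\infty|\chi(s)-\mathbf 1_{\{s<r\}}|\,|r-s|\,ds\le\frac{r^2}{(\gamma+1)(\gamma+2)}+\frac{r^2}{(\gamma-1)(\gamma-2)}\le\alpha^2r^2.
\]
Thus $\int_0^{1-\beta}\chi f\,ds\ge(1-4\beta-2\alpha)r^2$. The last term of \eqref{G} lowers the integral by at most $3\alpha r^2$. As $5\alpha\le\beta$, this proves \eqref{mult}.

\textbf{Step 3.} Let $\varepsilon=n^{-\alpha/(1+\alpha)}$. Every residual is at most $D$, so we may assume $\varepsilon<1/3$. The integrand in \eqref{mult} is at most $2r$, because $1-|G|^2\le2r$. Its integral over $[\varepsilon,1-\beta]$ is therefore at least $\kappa r^2-2\varepsilon r$. Integrate \eqref{spec} over this interval. Since $ds=dk/k^2$ and $\int r\,d\mu\le D\varrho$, we get
\[
\kappa\varrho^2-2\varepsilon D\varrho\le J(T)^2+\frac{D^2}n\varepsilon^{1-1/\alpha}=J(T)^2+\varepsilon^2D^2.
\]
Multiplication by $\kappa\in(0,1)$ gives $(\kappa\varrho-\varepsilon D)^2\le J(T)^2+2\varepsilon^2D^2$. With \eqref{rho}, this proves \eqref{rate}. Letting $n\to\infty$ and then $\alpha\to0$ yields $d(T)\le J(T)$.
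\end{proof}

The next theorem shows that nothing was lost in this argument.

\begin{theorem}\label{exact}
Let $H$ be infinite dimensional and let $h$ be the Bernstein function \eqref{bern}. Consider all bounded convex $C\subset H$ and all $T:C\to C$ with
\begin{equation}\label{mod}
\|Tx-Ty\|^2\le h(\|x-y\|^2),\qquad\forall x,y\in C.
\end{equation}
Then, with the value $\infty$ allowed,
\begin{equation}\label{formula}
\sup_{C,T}d(T)^2=\frac12\int_1^\infty h^*(k)\frac{dk}{k^2}=\frac{h(0)}2+\frac12\int_0^\infty\bigl(\sqrt{h'(u)}-1\bigr)_+^2\,du.
\end{equation}
If $h_0=0$ and $h_1<1$, the supremum is attained.
\end{theorem}

\begin{proof}
The second equality follows from \eqref{id} and \eqref{star}. Condition \eqref{mod} implies $\Delta_T\le h^*$, so Theorem \ref{upper} gives the upper bound. For the lower bound we may pass to a subspace and assume that $H$ is separable. In Steps 1 and 2 we suppose that $h(0)=0$.

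\textbf{Step 1.} We construct a mapping $W:H\to H$. Fix $\rho\ge0$ and put $\phi(x)=(\rho,\phi_0(x))$, with $\phi_0$ as in Lemma \ref{sch}. Then $\phi$ is continuous, and $\langle\phi(x),\phi(y)\rangle$ depends only on $\|x\|$, $\|y\|$ and $\|x-y\|$.

Write $H$ as an orthogonal sum of infinite dimensional subspaces $E_1,E_2,\dots$. Let $H_0=\{0\}$ and $H_j=E_1\oplus\dots\oplus E_j$. Let $K_j$ be the closed linear span of $\phi(H_j)$, and let $K_{-1}=\{0\}$. The spaces $K_j$ are separable and increasing, and the closure $K$ of their union contains $\phi(H)$. Choose a linear isometry $U:K\to H$ that maps $K_j\ominus K_{j-1}$ into $E_{j+1}$ for every $j\ge0$. The mapping $W=U\phi$ satisfies
\begin{equation}\label{W}
\|Wx-Wy\|^2=h(\|x-y\|^2),\qquad\|Wx\|^2=\rho^2+h(\|x\|^2).
\end{equation}
Fix $x\in H$ and put $s_j=\dist(x,H_j)$ and $\sigma_j=\dist(Wx,H_j)$. We claim that
\begin{equation}\label{tail}
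\sigma_{j+1}^2\ge\tfrac12h(2s_j^2),\qquad j\ge0.
\end{equation}
By construction, $\sigma_{j+1}=\dist(\phi(x),K_j)$. Take orthonormal vectors $e_1,\dots,e_m\in H_j^\perp$ and let $x^i=P_{H_j}x+s_je_i$. Each $x^i$ is at the same distance as $x$ from every point of $H_j$. Hence $\phi(x^i)$ has the same norm as $\phi(x)$ and the same projection onto $K_j$. The vectors $v_i=\phi(x^i)-P_{K_j}\phi(x)$ thus have norm $\sigma_{j+1}$, and
\[
m(m-1)h(2s_j^2)=\sum_{i,l=1}^m\|v_i-v_l\|^2=2m^2\sigma_{j+1}^2-2\Bigl\|\sum_{i=1}^mv_i\Bigr\|^2\le2m^2\sigma_{j+1}^2.
\]
Letting $m\to\infty$ proves \eqref{tail}.

\textbf{Step 2.} We prove that, for all $x\in H$ and $\theta\in(0,1]$,
\begin{equation}\label{low}
\|x-\theta Wx\|^2\ge\theta\int_{1/\theta}^\infty\min\bigl\{\rho^2,\tfrac12h^*(k)\bigr\}\frac{dk}{k^2}.
\end{equation}
Let $\Sigma(k)=\sum_j(\|P_{E_j}Wx\|^2-k^2\|P_{E_j}x\|^2)_+$. By \eqref{id} and a change of variable,
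\[
\|x-\theta Wx\|^2\ge\sum_j\bigl(\theta\|P_{E_j}Wx\|-\|P_{E_j}x\|\bigr)_+^2=\theta\int_{1/\theta}^\infty\Sigma(k)\frac{dk}{k^2}.
\]
Clearly $\Sigma(k)\ge\sigma_j^2-k^2s_j^2$ for every $j\ge0$. Fix $u>0$. If $\|x\|^2\ge u/2$, then, as $s_j\to0$, there is $j$ with $s_{j+1}^2<u/2\le s_j^2$. In this case \eqref{tail} gives $\Sigma(k)\ge\frac12(h(u)-k^2u)$. If $t=\|x\|^2<u/2$, we use
\[
\Sigma(k)\ge\sigma_0^2-k^2s_0^2=\rho^2+h(t)-k^2t.
\]
The right side is concave in $t$. It equals $\rho^2$ at $t=0$ and is at least $\frac12(h(u)-k^2u)$ at $t=u/2$. In both cases, then, $\Sigma(k)\ge\min\{\rho^2,\frac12(h(u)-k^2u)\}$. Taking the supremum over $u$ gives \eqref{low}.

\textbf{Step 3.} Suppose that $h_0=0$ and $h_1<1$, and choose $\rho^2=\frac12h^*(1)<\infty$. By \eqref{W}, $W$ maps every sufficiently large ball centered at $0$ into itself. By \eqref{low} with $\theta=1$, its restriction to such a ball attains the value in \eqref{formula}.

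For general $h$, replace $h_0+h_1u$ in \eqref{bern} by $h_0(1-e^{-mu})+h_1m(1-e^{-u/m})$. The preceding case applies to the resulting Bernstein functions. As $m\to\infty$ they increase to $h$ on $(0,\infty)$, so their transforms \eqref{star} increase to $h^*$. Monotone convergence gives \eqref{formula}.
\end{proof}

\begin{corollary}\label{values}
Let $H$ be infinite dimensional.
\begin{enumerate}
\item[(i)] For the class $\|Tx-Ty\|\le q\|x-y\|+a$, with $0<q<1$,
\[
\sup d(T)^2=\frac{a^2}{4q}\ln\frac{1+q}{1-q}.
\]
\item[(ii)] For the class $\|Tx-Ty\|\le\|x-y\|^\theta$, with $0<\theta<1$,
\[
\max d(T)^2=\frac{(1-\theta)^2}{2(1+\theta)}\,\theta^{\theta/(1-\theta)}.
\]
\item[(iii)] For $0<a\le D$,
\[
\frac{a^2}4\Bigl(\ln\frac Da-5\Bigr)\le\delta_H(a,D)^2\le\frac{a^2}4\Bigl(\ln\frac Da+6\Bigr).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), apply \eqref{formula} to $h(u)=(q\sqrt u+a)^2$, for which $h^*(k)=a^2k^2/(k^2-q^2)$. For (ii), take $h(u)=u^\theta$; the last integrand in \eqref{formula} vanishes beyond $u=\theta^{1/(1-\theta)}$, and the integral is elementary.

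For (iii), put $\varepsilon=a/D$. Under \eqref{near} we have $\Delta_T(k)\le\min\{2aD,\ a^2k^2/(k^2-1)\}$. Splitting the integral at $k=1+\varepsilon$ gives
\[
J(T)^2\le a^2+\frac{a^2}4\ln\Bigl(1+\frac2\varepsilon\Bigr)\le\frac{a^2}4\Bigl(\ln\frac1\varepsilon+6\Bigr).
\]
For the lower bound, construct $W$ from $h(u)=u+2a\sqrt u$ and $\rho^2=aD$. Let $C$ be the closed ball of radius $D/2$ about $0$ in the separable space on which $W$ acts. Then $T=P_CW$ satisfies \eqref{near}. Put $k_0=1+4\varepsilon$. By \eqref{W}, for each $x\in C$ we have $Tx=\theta Wx$ with some $\theta\in[1/k_0,1]$. For $k\ge k_0$ we have $h^*(k)=a^2/(k^2-1)\le\rho^2$. So \eqref{low} yields
\[
d(T)^2\ge\frac{a^2}{2k_0}\int_{k_0}^\infty\frac{dk}{k^2(k^2-1)}\ge\frac{a^2}{4k_0}\Bigl(\ln\frac1\varepsilon-3\Bigr)\ge\frac{a^2}4\Bigl(\ln\frac1\varepsilon-5\Bigr),
\]
where the last step uses $4\varepsilon\ln(1/\varepsilon)\le2$.
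\end{proof}

Theorem \ref{upper} also applies to variational inequalities without monotonicity.

\begin{corollary}\label{vi}
Let $C\subset H$ be closed, let $F:C\to H$ be $L$-Lipschitzian, and put
\[
\Gamma(\lambda)=\sup_{x,y\in C}\bigl(-\langle Fx-Fy,x-y\rangle-\lambda\|x-y\|^2\bigr).
\]
For every $\varepsilon>(\int_0^\infty\Gamma(\lambda)\,d\lambda)^{1/2}$ there is $z\in C$ such that
\[
\langle Fz,y-z\rangle\ge-\varepsilon\|y-z\|,\qquad\forall y\in C.
\]
\end{corollary}

\begin{proof}
Let $T=P_C(I-tF)$ with $t>0$. If $k^2=1+t^2L^2+2t\lambda$ and $\lambda\ge0$, then $\Delta_T(k)\le2t\Gamma(\lambda)$. As $t\to0$, the remaining values $k\ge1$ fill an interval of length $O(t^2)$, on which $\Delta_T=O(t)$. Hence $d(T)^2\le t^2\int_0^\infty\Gamma+O(t^3)$. For small $t$ there is thus $x\in C$ with $(1/t+L)\|x-Tx\|\le\varepsilon$. The point $z=Tx$ satisfies $\langle x-tFx-z,y-z\rangle\le0$ for all $y\in C$, and the assertion follows.
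\end{proof}

We turn to Banach spaces. Here every $\alpha\in(0,1)$ is allowed.

\begin{theorem}\label{banach}
Let $X$ have martingale type $p$ with constant $M$, let $C\subset X$, and let $T:C\to C$ be $a$-nearly nonexpansive. There is a constant $c_\alpha$, depending only on $\alpha$, such that the sequence \eqref{it} satisfies
\[
\Bigl(\frac1n\sum_{i=n}^{2n-1}\|x_i-Tx_i\|^p\Bigr)^{1/p}\le c_\alpha M(a+Dn^{-\alpha})(N+1)^{1/p}
\]
whenever $n=2^N$, $N\ge1$. In particular, for $0<a\le D$, at most $4(D/a)^{1/\alpha}$ evaluations of $T$ produce a point with residual $O_\alpha\bigl(Ma(1+\ln(D/a))^{1/p}\bigr)$.
\end{theorem}

\begin{proof}
Assume again that $x_0=0$. Put $y_i=Tx_i$ for $i\ge0$ and $y_i=0$ for $i<0$. All $y_i$ lie in $C$, and $x_i=\sum_{l\ge1}g_ly_{i-l}$ for $i\ge0$.

\textbf{Step 1.} Let $\lambda=\alpha/(1-\alpha)$ and define $\eta\in(0,1)$ by $(1-\eta)^{-\lambda}=1+1/\lambda$. We prove by induction on $i\ge0$ that
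\begin{equation}\label{holder}
\|y_i-y_{i-\tau}\|\le\tau^\alpha\Bigl(\frac a{(1-\alpha)^2}+\frac D{(\eta(i+1))^\alpha}\Bigr),\qquad\forall\tau\ge1.
\end{equation}
If $\tau\ge\eta(i+1)$, the right side is at least $D$. This covers $i=0$. Otherwise $j=i-\tau\ge0$, and
\[
x_i-x_j=\sum_{l=1}^\tau g_ly_{i-l}-\sum_{m\ge1}(g_m-g_{m+\tau})y_{j-m}.
\]
Both families of weights are nonnegative and have sum $1-b_\tau$. Therefore
\[
x_i-x_j=\sum_{l=1}^\tau\sum_{m\ge1}\pi_{lm}(y_{i-l}-y_{j-m}),\qquad\pi_{lm}=\frac{g_l(g_m-g_{m+\tau})}{1-b_\tau}.
\]
The two indices in each difference are $\tau_{lm}=\tau-l+m\ge1$ apart, and $0\le i-l<i$. Since $\sum_mm(g_m-g_{m+\tau})=\sum_{t\ge0}(b_t-b_{t+\tau})=\sum_{t=0}^{\tau-1}b_t$, Lemma \ref{wt}(iii) gives
\[
\sum\pi_{lm}\tau_{lm}=\tau(1-b_\tau)-\frac{\alpha\tau b_\tau}{1-\alpha}+\frac{\tau b_\tau}{1-\alpha}=\tau.
\]
By H\"older's inequality and Lemma \ref{wt}(i),
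\begin{equation}\label{h1}
\sum\pi_{lm}\tau_{lm}^\alpha\le\tau^\alpha(1-b_\tau)^{1-\alpha}\le\tau^\alpha-(1-\alpha)^2.
\end{equation}
Convexity of $s\mapsto(1-\eta s)^{-\lambda}$ on $[0,1]$ shows that, for $l\le\tau$,
\[
\Bigl(1-\frac l{i+1}\Bigr)^{-\lambda}\le\Bigl(1-\frac{\eta l}\tau\Bigr)^{-\lambda}\le1+\frac l{\lambda\tau}.
\]
So H\"older's inequality and Lemma \ref{wt}(iii) also give
\begin{equation}\label{h2}
\sum\pi_{lm}\tau_{lm}^\alpha\Bigl(\frac{i+1}{i-l+1}\Bigr)^\alpha\le\tau^\alpha\Bigl(\sum_{l=1}^\tau g_l\Bigl(1+\frac l{\lambda\tau}\Bigr)\Bigr)^{1-\alpha}=\tau^\alpha.
\end{equation}
Now $\|y_i-y_j\|\le a+\sum\pi_{lm}\|y_{i-l}-y_{j-m}\|$. The induction hypothesis, together with \eqref{h1} and \eqref{h2}, proves \eqref{holder}.

\textbf{Step 2.} We estimate averages of the residuals $v_i=y_i-x_i$. Let $A_t(i)$ be the mean of $v_{i-t+1},\dots,v_i$. From $v_i=\sum_{l\ge0}b_l(y_{i-l}-y_{i-1-l})$ we obtain
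\[
A_t(i)=\frac1t\sum_{l\ge0}e_ly_{i-l},\qquad e_l=b_l-b_{l-t},
\]
where $b_l=0$ for $l<0$. By Lemma \ref{wt},
\[
\sum_{l\ge0}|e_l|=2\sum_{l=0}^{t-1}b_l\le\frac{2t^{1-\alpha}}{1-\alpha},\qquad\sum_{l\ge t+n/2}|e_l|\le tb_{n/2}\le t(n/2)^{-\alpha}.
\]
In particular, $\|A_n(2n-1)\|\le2Dn^{-\alpha}/(1-\alpha)$.

Next, let $\{i-2t+1,\dots,i\}\subset[n,2n)$. In the sum
\[
A_t(i)-A_t(i-t)=\frac1t\sum_{l\ge0}e_l(y_{i-l}-y_{i-l-t}),
\]
apply \eqref{holder} when $l<t+n/2$, in which case $i-l\ge n/2$. Bound the other differences by $D$. For a suitable $c_\alpha\ge2/(1-\alpha)$, the result is
\begin{equation}\label{incr}
\|A_t(i)-A_t(i-t)\|\le c_\alpha(a+Dn^{-\alpha}).
\end{equation}

\textbf{Step 3.} Give $\{n,\dots,2n-1\}$ the uniform probability. Let $f_j$ be the conditional expectation of $i\mapsto v_i$ with respect to the partition into $2^j$ equal intervals. Then $f_0=A_n(2n-1)$ and $f_N(i)=v_i$. Every value of $f_j-f_{j-1}$ is $\pm\frac12$ times a difference estimated in \eqref{incr}. The martingale type inequality now gives the first assertion. For the second, take the least $N\ge1$ with $2^{N\alpha}\ge D/a$ and select the iterate with the smallest residual.
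\end{proof}

\begin{theorem}\label{classical}
Let $1<p<\infty$ and $0<a\le D$, and put $\Lambda=1+\ln(D/a)$. Then, up to constant factors depending only on $p$,
\[
\delta_{\ell_p}(a,D)\asymp a\Lambda^{1/p},\qquad\delta_{L_p}(a,D)\asymp a\Lambda^{1/\min\{p,2\}},\qquad\delta_{c_0}(a,D)\asymp a.
\]
\end{theorem}

\begin{proof}
\textbf{Step 1.} We prove the lower bounds. For $c_0$, the mapping $x\mapsto-\frac a2\sgn x$ on $[-a/2,a/2]$ suffices. Since $L_p$ contains $\ell_p$ and $\ell_2$ isometrically, it remains to treat $\ell_p$.

Let $B$ be the unit ball of $\ell_p$, and let $V:B\to B$ be given by Lemma \ref{ls}, with Lipschitz constant $L\ge1$. Put
\[
N=1+\lfloor\log_2(D/a)\rfloor,\qquad r_j=2^{-j-1}D,\qquad c=1+\frac{4^p}{1-2^{1-p}},\qquad\varepsilon=\frac a{cL}.
\]
Then $L\varepsilon\le a/4\le r_j$ for $1\le j\le N$. Identify $\ell_p$ with the $\ell_p$-sum of $N$ copies of itself. The set $C=\prod_{j=1}^Nr_jB$ has diameter at most $D$. Define $T:C\to C$ by
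\[
(Tx)_j=(1-\varepsilon/r_j)x_j+\varepsilon V(x_j/r_j).
\]
Each component moves by at least $\varepsilon d(V)$, so $d(T)\ge\varepsilon d(V)N^{1/p}$.

To check \eqref{near}, take $x\ne y$ and put $d_j=\|x_j-y_j\|$, $e_j=(1+L\varepsilon/r_j)d_j\le4r_j$ and $E=(\sum e_j^p)^{1/p}$. Then $\|Tx-Ty\|\le E$. By H\"older's inequality,
\[
E-\|x-y\|\le\sum_j\Bigl(\frac{e_j}E\Bigr)^{p-1}(e_j-d_j)\le L\varepsilon\sum_j\frac{e_j^p}{E^{p-1}r_j}.
\]
In the last sum, the terms with $r_j\ge E$ total at most $1$. The others total at most $4^p\sum_{r_j<E}(r_j/E)^{p-1}\le c-1$. This proves \eqref{near}.

The upper bound for $L_p$ follows from Theorem \ref{banach} and Lemma \ref{pis}. In the remaining steps, $X=\ell_p$ or $X=c_0$, with $1/p=0$ in the second case, and $P_n$ denotes the projection onto the first $n$ coordinates.

\textbf{Step 2.} We construct nested convex sets of small diameter. Take a locally finite partition of unity $\{\psi_i\}$ on $C$, subordinate to balls of radius $a$ with centers $z_i\in C$. The mapping $\sum\psi_i(\cdot)Tz_i$ is continuous, $3a$-nearly nonexpansive, and within $2a$ of $T$. So we may assume that $T$ is continuous.

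Let $N\ge1$ be least with $2^{-N}D\le a$, put $t_j=2^{j-N}$, and fix an integer $m\ge D/a$. For $0\le j<N$ and $z,y\in C$, define
\[
G_{j,z}y=T(t_jz+(1-t_j)y),\qquad\varphi_j(z,y)=\frac1m\sum_{l=0}^{m-1}\|y-G_{j,z}^lz\|.
\]
The function $\varphi_j$ is convex and $1$-Lipschitzian in $y$, and it is continuous in $z$ uniformly with respect to $y$. Also $\|y-y'\|\le\varphi_j(z,y)+\varphi_j(z,y')$. Shifting the index in the sum costs at most $D/m$, so
\begin{equation}\label{phi}
\varphi_j(z,G_{j,z}y)\le(1-t_j)\varphi_j(z,y)+2a.
\end{equation}

Fix $z_0\in C$. A string $\mathbf y=(y_0,\dots,y_{j-1})\in C^j$ determines points $z_{i+1}=(z_i+y_i)/2$ and, if $j<N$, convex sets
\[
Z(\mathbf y,s)=\{y\in C:\varphi_i(z_i,y)\le3a/t_i-s\ \text{ for }0\le i\le j\}.
\]
Call $\mathbf y$ admissible if $y_i\in Z((y_0,\dots,y_{i-1}),0)$ for every $i<j$. For admissible $\mathbf y$ of length $j<N$, we claim that
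\begin{equation}\label{inv}
\emptyset\ne G_{j,z_j}\bigl(Z(\mathbf y,0)\bigr)\subset Z(\mathbf y,a).
\end{equation}
Indeed, for $i\le j$ we have $t_jz_j=t_iz_i+\sum_{l=i}^{j-1}t_ly_l$. Thus $G_{j,z_j}y=G_{i,z_i}y'$, where $y'$ is a convex combination of $y_i,\dots,y_{j-1},y$. By \eqref{phi},
\[
\varphi_i(z_i,y)\le3a/t_i\quad\Longrightarrow\quad\varphi_i(z_i,G_{j,z_j}y)\le3a/t_i-a.
\]
This gives the inclusion. To see that $Z(\mathbf y,0)$ is nonempty, iterate $G_{j,z_j}$ from $y_{j-1}$, or from any point if $j=0$. The conditions with $i<j$ hold along the whole orbit, and by \eqref{phi} the one with $i=j$ holds eventually.

\textbf{Step 3.} We construct integers $n_0<\dots<n_N$, polytopes $Q_0,\dots,Q_{N-1}\subset C$, and continuous mappings $R_j:\mathcal A_j\times C\to Q_j$ for $j<N$. Here $\mathcal A_j$ is the compact set of admissible strings in $Q_0\times\dots\times Q_{j-1}$. They will satisfy
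\begin{equation}\label{R}
R_j(\mathbf y,u)\in Z(\mathbf y,0),\qquad\text{and}\qquad\|P_{n_j}(R_j(\mathbf y,u)-u)\|\le a\ \text{ if }u\in Z(\mathbf y,a).
\end{equation}
Given $Q_0,\dots,Q_{j-1}$, choose the next integer $n_j$ so large that $\|y-P_{n_j}y\|\le a$ on their union. If $j<N$, cover $\mathcal A_j$ by finitely many relatively open sets $O_l\ni\mathbf y^l$ such that
\[
Z(\mathbf y,a)\subset Y_l:=Z(\mathbf y^l,a/2)\subset Z(\mathbf y,0),\qquad\forall\mathbf y\in O_l.
\]
This is possible by the continuity of the $\varphi_i$ noted above. Each $Y_l$ is nonempty by \eqref{inv}. Choose a finite $a/2$-net $F_l\subset Y_l$ for the seminorm $|u|=\|P_{n_j}u\|$. For $u\in C$, let $\pi_l(u)$ be the convex combination of the points $f\in F_l$ with weights proportional to
\[
\Bigl(\frac a2+\min_{f'\in F_l}|u-f'|-|u-f|\Bigr)_+.
\]
Then $\pi_l:C\to Y_l$ is continuous, and $|\pi_l(u)-u|\le a$ for $u\in Y_l$. Let $Q_j$ be the convex hull of $\bigcup_lF_l$. For a partition of unity $\{\psi_l\}$ subordinate to $\{O_l\}$, the mapping $R_j(\mathbf y,u)=\sum_l\psi_l(\mathbf y)\pi_l(u)$ satisfies \eqref{R}.

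\textbf{Step 4.} Given $x\in C$, define successively $y_j=R_j((y_0,\dots,y_{j-1}),Tx)$ for $0\le j<N$. The resulting point $z_N$ depends continuously on $x$ and lies in the polytope spanned by $z_0,Q_0,\dots,Q_{N-1}$. By Brouwer's theorem, we can choose $x$ so that $z_N=x$.

Put $y_N=Tx$. Since $t_{N-1}=1/2$, we have $y_N=G_{N-1,z_{N-1}}y_{N-1}$. By \eqref{inv}, $y_N\in Z((y_0,\dots,y_{j-1}),a)$ for every $j<N$. Consequently
\[
\|y_{j+1}-y_j\|\le6a/t_j,\qquad\|P_{n_j}(y_j-y_N)\|\le a\qquad(0\le j<N).
\]
Summation by parts in $x=t_0z_0+\sum_{j<N}t_jy_j$ gives
\[
Tx-x=t_0(y_0-z_0)+\sum_{j=0}^{N-1}w_j,\qquad w_j=t_{j+1}(y_{j+1}-y_j),\qquad\|w_j\|\le12a.
\]
For $j\le N-2$, the vector $w_j$ is within $4at_{j+1}$ of its restriction to the coordinates in $(n_j,n_{j+2}]$. These intervals are pairwise disjoint for even $j$, and also for odd $j$. Hence
\[
\|Tx-x\|\le a+12a+4a+24aN^{1/p},
\]
which is the required bound.
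\end{proof}

\begin{remark}
We close with some comparisons and with the limits of these results.
\begin{enumerate}
\item With a fixed defect, \eqref{Hal} cannot replace \eqref{it} for constant or vanishing parameters. On $C=[0,1]\times[-1,1]\subset\mathbb R^2$, with $0<a\le1$ and $x_0=0$, take
\[
T(u,v)=\bigl(1,\,-\sgn(v)\min\{1,|v|+a/2\}\bigr).
\]
This mapping satisfies \eqref{near}. The modulus $m_n$ of the second coordinate of $Tx_n$ obeys $m_{n+1}=\min\{1,(1-\lambda_n)m_n+a/2\}$, and $\|x_n-Tx_n\|\ge\max\{\lambda_{n-1},m_n\}$. So the lower limit of the residuals is at least $\sqrt{a/2}$ for every constant parameter, and at least $1$ if $\lambda_n\to0$.

\item The number of evaluations in Theorem \ref{banach} has exponent $1/\alpha$, which can be arbitrarily close to $1$. No deterministic method has exponent below $1$, since residuals of order $1/n$ are optimal already for nonexpansive mappings in Hilbert space \cite{PR}. For $\ell_p$ with $p>2$ and for $c_0$, the sharp bounds rest on Brouwer's theorem, and we do not claim that \eqref{it} attains them.

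\item Theorem \ref{upper} holds for every mapping, but we prove exactness only for Bernstein moduli. A Lipschitz condition combined with a prescribed diameter is not of this form. Thus Goebel's problem for the Hilbert ball \cite{Goe} is not settled here, and the bounded term in Corollary \ref{values}(iii) is not determined.
\end{enumerate}
\end{remark}

\end{document}
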